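# Can fares stabilise a near-optimal matching and rule out the bad ones? Randomised versus deterministic cost sharing in ridepooling

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule that splits the cost of a shared ride should make an efficient matching stable, and inefficient matchings unstable. We ask whether an *oblivious* protocol, which prices each ride from that ride's own data, can do both. Stability means strong equilibrium: no group can leave so that all its members pay strictly less. Costs are monotone but otherwise arbitrary, and there are known bounds $n$ on the number of travellers and $k$ on the size of a group.

We give a randomised oblivious protocol that is exactly budget-balanced and has non-negative prices. Fix $\varepsilon>0$ and an instance before the random draw. With probability at least $1-3/n$, some strong equilibrium costs at most $1+\varepsilon$ times the optimum, and every strong equilibrium costs $O_\varepsilon(\log n\,(\log\log n)^2)$ times the optimum. When $k=n$, the second bound is optimal up to the factor $(\log\log n)^2$.

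Randomisation is necessary. If travellers can carry arbitrary names, every deterministic oblivious protocol with price of stability at most $\beta$ has price of anarchy at least $\frac14k^{1/(800\beta^2)}$, even when it may overcharge or subsidise. The constants are large, so the results are asymptotic.

## 1 Introduction

### 1.1 Good and bad equilibria in shared rides

Travellers who can choose their co-travellers respond to their own prices, while the system cares about total cost. Fielbaum, Kucharski, Cats and Alonso-Mora (2021) model this conflict as the Co-Travellers Game. For three limited forms of coordination, they design oblivious protocols under which an optimal matching is an equilibrium. The price of stability (PoS) is then 1. They leave open the design of protocols that bound the price of anarchy (PoA).

Both measures matter. The PoS describes what an operator can achieve by proposing a matching. The PoA describes what can happen when travellers organise themselves. The same fares must serve in both situations, so we study the two guarantees together.

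We find that the answer depends on randomisation. For deterministic protocols, a constant PoS forces a PoA that is polynomial in the group size. A randomised protocol can have, with high probability, a PoS of $1+\varepsilon$ and a PoA that is nearly logarithmic in the number of travellers.

### 1.2 An illustrative example

Twelve neighbourhoods have three travellers each, of types 1, 2 and 3. Neighbours can share a ride. The travellers of type $j$ are also divided into teams of size $j+1$, whose members can share a ride. Every ride costs 1, and the cost is split equally.

| Group | Size | Price per member | Number of groups |
|---|---|---|---|
| Neighbourhood | 3 | 1/3 | 12 |
| Team of type 3 | 4 | 1/4 | 3 |
| Team of type 2 | 3 | 1/3 | 4 |
| Team of type 1 | 2 | 1/2 | 6 |

Travelling by neighbourhood costs 12. However, the teams of type 3 leave. This raises the price for those who stay, so the teams of type 2 leave, and then those of type 1. The only strong equilibrium costs 13. With $k-1$ types and $k!$ neighbourhoods, the cost grows by the factor $H_k-1$, where $H_k=1+\frac12+\dots+\frac1k$.

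Each departure is caused by a small saving. Our protocols remove small savings by restricting each traveller to a *ladder* of widely spaced prices. If everybody had the same ladder, a small change in a ride's efficiency could still move all its members across a rung. We therefore shift the ladders at random, so that each large ride has enough members whose ladders suit it.

### 1.3 Structure of the paper

Section 2 discusses earlier work, and Section 3 defines the game. Section 4 presents the randomised protocols. Section 5 gives the impossibility results, and Section 6 concludes. The two longest proofs are in the Appendix.

## 2 Related works

### 2.1 Sharing costs when groups form freely

Fielbaum et al. (2021) note that the equal split always admits a strong equilibrium, which the greedy set cover algorithm finds. Chau and Elbassioni (2018) prove that the equal and proportional splits have a strong PoA of $\Theta(\log k)$. Chau, Elbassioni and Zhou (2020) give an $\Omega(\log k)$ lower bound for rules whose equilibria can be found in polynomial time, assuming $P\ne NP$. These are the closest results to ours. The example above shows that the equal and proportional splits also have a logarithmic PoS.

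Farrell and Scotchmer (1988) obtain stable partitions from a common ranking of the groups, and we reuse their argument. Pycia (2012) and Alcalde-Unzu et al. (2024) characterise, within their models, the sharing rules that guarantee stability. Hoefer and Wagner (2013) improve efficiency by choosing the shares for a given instance.

### 2.2 Protocol design and the tension between anarchy and stability

Chen, Roughgarden and Valiant (2010) study protocol design for network games. Christodoulou and Sgouritsa (2019) use Ramsey theory for lower bounds in that setting, and randomised protocols for stochastic demand. Ramaswamy, Paccagnan and Marden (2017) and Chandan, Paccagnan and Marden (2021) find trade-offs between PoS and PoA for Nash equilibria of coverage and congestion games. The former escape the trade-off by using system-wide information. Gkatzelis et al. (2022) improve the PoA with predictions about the demand.

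Several of our tools are borrowed. We perturb the social cost by a small potential, in the spirit of Anshelevich et al. (2008) and Christodoulou, Koutsoupias and Spirakis (2011). Randomly shifted geometric grids appear, for instance, in Goldberg and Hartline (2003). Reducing names to their relative order by Ramsey's theorem follows Naor and Stockmeyer (1995). Theorem 5.1 uses the counting argument known as Occam's razor (Blumer et al., 1987).

### 2.3 Contribution

All three main results concern strong equilibria and oblivious protocols.

1. We give a randomised budget-balanced protocol that, with high probability, has PoS at most $1+\varepsilon$ and PoA $O_\varepsilon(\log n\,(\log\log n)^2)$ (Theorem 4.6). To our knowledge, no earlier oblivious protocol for this game combines a constant PoS with a polylogarithmic PoA.
2. We prove that no deterministic protocol achieves that combination for arbitrary names, whatever its budget (Theorem 5.2).
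3. We prove an unconditional $\Omega(\log n)$ bound on the PoA of randomised protocols that provide equilibria, when $k=n$ (Theorem 5.1).

## 3 The game and the equilibria

### 3.1 Preliminaries

An *instance* has a set $P\subset\mathbb N$ of at most $n$ travellers, identified with their names. We assume $n\ge4$. The family $\mathcal G$ of feasible groups contains all singletons and is closed under taking subsets. Its groups have at most $k\le n$ members. Non-empty groups have positive costs, with $c(H)\le c(G)$ whenever $H\subseteq G$. In a *unit instance*, every non-empty feasible group costs 1.

Write $s_i=c(\{i\})$ for the solo cost of $i$, and set
$$s(G)=\sum_{i\in G}s_i,\qquad v(G)=\frac{s(G)}{c(G)}.$$
Monotonicity gives $s_i\le c(G)$ for $i\in G$, and hence $v(G)\le|G|\le k$.

A *matching* is a partition of $P$ into feasible groups, and $G_i$ denotes the group containing $i$. The cost of a matching is the sum of its groups' costs. The minimum is $\mathrm{OPT}$.

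A protocol sets a price $c_i(G)$ for each $i\in G$. We call $c_i(G)/s_i$ the *rate* of $i$. The protocol is *budget-balanced* if the prices in every group $G$ add up to $c(G)$.

**Definition 1.** A *deterministic oblivious protocol* computes $c_i(G)$ from $i$, the names in $G$, and the costs $(c(H))_{H\subseteq G}$. It may depend on the bounds $n$ and $k$. A *randomised oblivious protocol* is a distribution over deterministic ones. It is drawn once, independently of the instance, before travellers choose.

### 3.2 Notions of equilibrium

**Definition 2.** A non-empty group $H\in\mathcal G$ *blocks* a matching if $c_i(H)<c_i(G_i)$ for all $i\in H$. A matching that no group blocks is a *strong equilibrium* (TSE, in the notation of Fielbaum et al.). The PoS and PoA are the costs of the best and worst TSE, divided by $\mathrm{OPT}$.

Fielbaum et al. also define three notions with limited coordination:

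- **Hermetic (RHE):** no subset of a current group blocks.
- **Unmergeable (RUE):** no singleton blocks, and no two groups can merge with somebody paying less and nobody paying more.
- **Semi-individual (RSIE):** nobody can pay less by travelling alone, or by joining a group none of whose members would pay more.

Under budget balance, these three notions cannot exclude bad matchings.

**Proposition 3.1.** *For $k\ge2$ and every budget-balanced protocol, some instance has a matching of cost $\frac k2\mathrm{OPT}$ that is a RHE, a RUE and a RSIE.*

*Proof.* Take $k$ travellers with $c(G)=\min\{|G|,2\}$, and let everybody travel alone. Each pays 1. The two prices in a pair add up to 2, so one member gains only if the other loses. ∎

We therefore work with TSE. The next lemma adapts the argument of Chau and Elbassioni (2018) for the proportional split.

**Lemma 3.2.** *Let $A\ge1$. Suppose a protocol charges $s_i$ to a traveller alone and, in every group $G$, collects at least $c(G)$ with rates at most $A/v(G)$. Then every TSE costs at most $A(1+\ln k)\,\mathrm{OPT}$.*

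*Proof.* Let $x_i$ be the prices in a TSE. No singleton blocks, so $x_i\le s_i$. Take a group $G$ of an optimal matching and start with $R=G$. Since $R$ does not block, some $i\in R$ has
$$x_i\le c_i(R)\le s_i\,A\,c(G)/s(R).$$
Remove $i$ from $R$ and repeat. Adding up,
$$\sum_{i\in G}x_i\le\int_0^{s(G)}\min\Big\{1,\frac{A\,c(G)}{u}\Big\}\,du\le A(1+\ln k)\,c(G).$$
Summing over the optimal groups proves the claim. ∎

We also use the Chernoff bound in the following form. A sum of independent $[0,1]$-valued variables, with total mean $\nu$, is below $\nu/2$ with probability at most $e^{-\nu/8}$.

## 4 Randomised protocols to induce good equilibria

Fix $\varepsilon\in(0,1]$. Let $q$ be the least positive integer with $2^q\ge10^4q^2\varepsilon^{-2}\ln n$, and put
$$A=2^q,\qquad\lambda=16q\ln n.$$
By the minimality of $q$,
$$A=O\big(\varepsilon^{-2}\log n\cdot\log^2(\varepsilon^{-1}\log n)\big).$$
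Let $\eta=2^{-h}$ be the largest power of two not exceeding $\varepsilon/(12\lambda)$. Since $1/\eta<24\lambda/\varepsilon$, we have
$$\eta\lambda\le\frac\varepsilon{12},\qquad\frac{2q}{\eta A}\le\frac\varepsilon{12},\qquad\frac{4q\ln k}{A}\le\frac\varepsilon{12}.\tag{1}$$
In particular $h<q$.

### 4.1 Ladder-based protocol

Each name independently receives a uniformly random *colour* $\theta\in\{h,\dots,h+q-1\}$. The *ladder* of colour $\theta$ consists of the following rates, called *rungs*:
$$0,\qquad1,\qquad2^{-\min\{\theta,q\}},\qquad\text{and those }2^{-\theta-jq}\ (j=0,1,\dots)\text{ that are at least }\tfrac1{kA}.$$
Two properties follow directly.

- **(L1)** Positive rungs are powers of two, and those other than 1 are at most $\eta$. Consecutive positive rungs differ by a factor of at most $A$. The lowest positive rung is at most $1/k$.
- **(L2)** If $r=1$, or if $r$ is a power of two in $[1/k,\eta]$, then some colour has the rung $r$ and no rung in $(r/A,r)$.

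In (L2), take $\theta=q$ for $r=1$, and $\theta\equiv j\pmod q$ for $r=2^{-j}$.

**Definition 3.** The **ladder-based protocol** prices a group $G$ as follows. If $v(G)<1$, everybody has rate $1/v(G)$. Otherwise:

1. Start every member at rate 0.
2. Select the member with the lowest rate, breaking ties by name, and raise her rate continuously to her next rung. Repeat, stopping as soon as the prices add up to $c(G)$.
3. If the last raise is the first one heading to rung 1, complete it. Then scale the other members' prices by a common factor in $[0,1]$ to restore the total $c(G)$.

Step 2 stops because $s(G)\ge c(G)$. Step 3 is possible because $s_i\le c(G)$. The protocol is oblivious and budget-balanced, and its prices are non-negative. When $v(G)\ge1$, nobody pays more than her solo cost.

For $v(G)\ge1$, let $y(G)$ be the rung at which the last raise started. Call a group *discounted* if all its rates are at most $\eta$ and all but at most one of them are rungs.

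**Lemma 4.1.** *For every assignment of colours:*

*(a) every group is discounted or has a member paying at least her solo cost;*

*(b) if $v(G)\ge1$, each rung of a member that is strictly below her rate is at most $y(G)$;*

*(c) all rates in $G$ are at most $A/v(G)$.*

*Proof.* The case $v(G)<1$ is immediate, so assume $v(G)\ge1$. If no raise towards 1 begins, the group is discounted. Otherwise the first such raise is completed. This proves (a).

The starting rungs of successive raises never decrease, which proves (b).

When the last raise starts, all rates are at least $y(G)$ and the cost is not yet covered. Thus $y(G)<1/v(G)$. By (L1), no rate exceeds $\max\{Ay(G),1/k\}\le A/v(G)$, proving (c). ∎

We now construct the matching that the operator proposes. Define $g(v)=1$ for $0\le v<1$, and
$$g(v)=\frac{16q}{Av}+\frac4A\,\mathbf 1[v<2q/\eta]+4\eta\,\mathbf 1[v\le\lambda]\qquad\text{for }v\ge1.$$
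As $g(1)\le1$, the function $g$ is non-increasing. By (1), $\int_1^kg\le\varepsilon$.

**Lemma 4.2.** *Every instance has a matching $M$, defined without reference to the colours, that costs at most $(1+\varepsilon)\mathrm{OPT}$, has $v(G)\ge1$ for all $G\in M$, and satisfies*
$$\sum_{i\in H}s_i\,g(v(G_i))\le2c(H)\qquad\text{for every }H\in\mathcal G.\tag{2}$$

*Proof.* Give each non-empty group the modified cost
$$\psi(G)=\int_0^{s(G)}g\big(u/c(G)\big)\,du,$$
and let $\psi(\emptyset)=0$. Always $\psi(G)\le(1+\varepsilon)c(G)$. If $v(G)\ge1$, then $\psi(G)\ge c(G)$. If $v(G)<1$, then $\psi(G)=s(G)$, so splitting $G$ into singletons leaves the modified cost unchanged.

Hence there is a matching $M$ that minimises the total modified cost and has $v\ge1$ in all its groups. Its true cost is at most its modified cost, which is at most $(1+\varepsilon)\mathrm{OPT}$.

Take $H\in\mathcal G$ and $G\in M$. Since $c$ is monotone and $g$ is non-increasing,
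$$\psi(G\setminus H)\le\int_0^{s(G\setminus H)}g\big(u/c(G)\big)\,du\le\psi(G)-s(G\cap H)\,g(v(G)).$$
The group $H$ and the non-empty sets $G\setminus H$ form another matching. By the minimality of $M$, the left side of (2) is at most $\psi(H)\le2c(H)$. ∎

Thus $M$ comes from the usual integer program for the optimal matching, with $\psi$ in place of $c$.

**Theorem 4.3.** *Fix an instance and apply the ladder-based protocol.*

*(a) For every assignment of colours, a TSE exists and every TSE costs at most $A(1+\ln k)\mathrm{OPT}$.*

*(b) With probability at least $1-1/n$, the matching $M$ of Lemma 4.2 is a TSE.*

*Proof.* (a) The cost bound follows from Lemmas 3.2 and 4.1(c).

For existence, run the raises of Definition 3 on all of $P$ until everybody reaches rate 1. Let $r_i(\tau)$ be the rate of $i$ at time $\tau$, which is non-decreasing in $\tau$. Raises occur in order of starting rung and then name. This schedule therefore induces on each group that group's own sequence of raises. In particular, each discounted group $G$ has a time $\tau(G)$ with $c_i(G)=s_i\,r_i(\tau(G))$ for all $i\in G$.

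Repeatedly select a discounted group of unserved travellers with the smallest $\tau$. When none remains, let the unserved travellers ride alone. Nobody pays more than her solo cost, so by Lemma 4.1(a) only a discounted group $H$ could block. Some selected group meets $H$, and the first such group $G$ has $\tau(G)\le\tau(H)$. A member of $G\cap H$ does not gain in $H$. The matching is a TSE.

(b) Call $G$ *balanced* if each colour accounts for at least $s(G)/(2q)$ of its solo costs. Suppose $v(G)>\lambda$. Apply the Chernoff bound with weights $s_i/c(G)\le1$. A given colour falls short with probability at most $e^{-v(G)/(8q)}\le n^{-2}$. There are $q$ colours, and at most $n/\lambda$ such groups in $M$. With probability at least $1-1/n$, all of them are balanced. Assume this from now on.

We claim that
$$y(G)\le g(v(G))/4\qquad\text{for all }G\in M.\tag{3}$$
If $v(G)\le\lambda$, this holds because $y(G)\le\eta$.

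Otherwise $G$ is balanced. Let $r\ge2q/v(G)$ be a rate covered by (L2), and suppose $y(G)>r/A$. At the start of the last raise, every member of the colour given by (L2) has rate at least $r$. These members already pay at least $r\,s(G)/(2q)\ge c(G)$, which is impossible. Hence $y(G)\le r/A$. There are two cases.

- If $\lambda<v(G)<2q/\eta$, take $r=1$, which is allowed because $\lambda\ge2q$. Then $y(G)\le1/A$.
- If $v(G)\ge2q/\eta$, take the least power of two $r\ge2q/v(G)$. It lies in $[1/k,\eta]$, and $y(G)\le4q/(Av(G))$.

This proves (3).

Now suppose that $H$ blocks $M$. Nobody in $M$ pays more than her solo cost, so $H$ is discounted. Each member $i$ whose rate in $H$ is a rung has moved strictly down. By Lemma 4.1(b), that rate is at most $y(G_i)$. The remaining member, if there is one, pays at most $\eta\,c(H)$. Budget balance, (3) and (2) give
$$c(H)\le\eta\,c(H)+\sum_{i\in H}s_i\,y(G_i)\le\Big(\eta+\frac12\Big)c(H)<c(H),$$
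a contradiction. ∎

The dependence on $n$ comes only from balancing the groups by chance.

**Corollary 4.4.** *Suppose the operator may assign the colours after seeing the instance, and replace $n$ by $\max\{k,4\}$ in the parameters. Then, for any number of travellers, some assignment makes $M$ a TSE. Every assignment admits a TSE and has PoA at most $A(1+\ln k)=O_\varepsilon(\log^2k\,(\log\log k)^2)$.*

*Proof.* The inequalities (1) still hold. In each $G\in M$ with $v(G)>\lambda$, give the members one at a time to the colour with the least total solo cost. The final totals differ by at most $\max_{i\in G}s_i\le c(G)\le s(G)/(2q)$, so $G$ is balanced. The rest of the proof of Theorem 4.3 is unchanged. ∎

### 4.2 Lottery-based protocol

The last step in the proof of Theorem 4.3 shows that *no* discounted price vector can block $M$, however it is chosen. We can therefore offer many more such vectors to destabilise bad matchings. This removes the factor $1+\ln k$.

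Independently of the colours and of all other sets, each finite set $H$ of names is *drawn* with probability $n^{-2}$. It also receives independent integers $N_i(H)$, for $i\in H$, with $\Pr[N_i(H)=t]=2^{-t-1}$ for $t\ge0$.

**Definition 4.** The *offer* of $i$ in $H$ is the largest amount $s_ir\le N_i(H)\,c(H)/|H|$ such that $r$ is one of her rungs other than 1. The **lottery-based protocol** works as follows. If $H$ is drawn and its offers add up to at least $c(H)$, the members pay their offers in order of name until the cost is exactly covered. One member may pay only part of her offer, and later members pay nothing. Every other group is priced by the ladder-based protocol.

This protocol is again oblivious and budget-balanced, with non-negative prices. Groups priced by their offers are discounted.

**Lemma 4.5.** *Fix an instance, an optimal matching and the colours. With probability at least $1-1/n$, the following holds simultaneously for all groups $G$ of that matching and all vectors $(z_i)_{i\in G}$. If each $z_i/s_i$ is a rung of $i$ other than 1, and $\sum_{i\in G}z_i\ge65\,c(G)$, then some non-empty $H\subseteq\{i\in G:z_i>0\}$ has $c_i(H)\le z_i$ for all $i\in H$.*

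*Proof.* See Appendix A. ∎

**Theorem 4.6.** *Fix an instance with at most $n$ travellers and apply the lottery-based protocol. With probability at least $1-3/n$, both of the following hold:*

*(a) the matching $M$, which costs at most $(1+\varepsilon)\mathrm{OPT}$, is a TSE;*

*(b) every TSE costs at most $66A\cdot\mathrm{OPT}=O_\varepsilon(\log n\,(\log\log n)^2)\cdot\mathrm{OPT}$.*

*Proof.* Each of the following events fails with probability at most $1/n$:

- the groups of $M$ with $v>\lambda$ are balanced;
- no group of $M$ is drawn;
- the conclusion of Lemma 4.5 holds.

Assume all three. The groups of $M$ keep their ladder-based prices, and Lemma 4.1(a) remains true. The proof of Theorem 4.3(b) then gives (a).

For (b), let $x_i\in[0,s_i]$ be the prices in any TSE. Let $z_i$ be $s_i$ times the highest rung of $i$ strictly below $x_i/s_i$, with $z_i=0$ if $x_i=0$. By (L1),
$$x_i\le Az_i+s_i/k.$$
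If an optimal group $G$ had $\sum_{i\in G}z_i\ge65c(G)$, Lemma 4.5 would give a group $H$ with $c_i(H)\le z_i<x_i$ for all its members. That group would block. Therefore
$$\sum_{i\in G}x_i\le65A\,c(G)+s(G)/k\le66A\,c(G).$$
Summing over the optimal groups proves (b). ∎

**Corollary 4.7.** *Under either protocol, whenever $M$ is a TSE, some matching of cost at most $(1+\varepsilon)\mathrm{OPT}$ is simultaneously a TSE, a RHE and a RUE.*

*Proof.* Starting from $M$, merge two groups whenever somebody gains and nobody loses. Prices never rise, so no blocking group appears and the total cost does not rise. The final matching is a TSE, hence a RHE, and it admits no further merger. ∎

## 5 Limits of oblivious protocols

No budget condition is imposed in this section, and prices may be arbitrary real numbers. In unit instances, a deterministic oblivious protocol gives prices that depend only on $i$ and the names in $G$.

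### 5.1 Randomised protocols

**Theorem 5.1.** *Let $n$ be sufficiently large and $k=n$. Suppose that, on each unit instance, a randomised oblivious protocol has a TSE and PoA at most $\alpha$ with probability at least $2/3$. Then $\alpha\ge\frac14\log_2n$.*

*Proof.* Draw independent uniform subsets $W_1,\dots,W_{n^3},W$ of $\{1,\dots,n\}$. In the unit instance $I_0$, the feasible groups are the singletons and the subsets of the sets $W_j$. The unit instance $I_1$ also allows the subsets of $W$ and of its complement, so its optimum is at most 2.

Put $t=\lfloor\frac12\log_2n\rfloor$. Any $t$ of the sets $W_j$ leave at least $\sqrt n$ travellers uncovered in expectation. Except with probability $n^{3t}e^{-\sqrt n/8}=o(1)$, every such choice leaves at least $\sqrt n/2>t$ uncovered. In that case every matching of $I_0$ costs at least $t+1$.

Fix the outcome of the protocol's draw. Call a set *dangerous* for a partition of the travellers if one of its subsets would block that partition at unit-cost prices. There are at most $n^n$ partitions. Except with probability $n^n(1-1/n)^{n^3}=o(1)$, every partition for which more than a $1/n$ fraction of all sets are dangerous has a dangerous $W_j$. Such a partition is not a TSE of $I_0$.

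If $I_0$ has a TSE, choose one without looking at $W$. Outside the exceptional event above, it remains a TSE of $I_1$ with probability at least $1-2/n$, because $W$ and its complement are both uniform.

With probability at least $1/3$, the instance $I_0$ has a TSE and $I_1$ has PoA at most $\alpha$. For large $n$, all these events therefore occur together with positive probability. Hence $\alpha\ge(t+1)/2\ge\frac14\log_2n$. ∎

### 5.2 Deterministic protocols

**Theorem 5.2.** *Consider the unit instances with at most $2k^2$ travellers, arbitrary names in $\mathbb N$, and groups of size at most $k$. Suppose a deterministic oblivious protocol has, on each of them, a TSE, PoS at most $\beta$ and PoA at most $\alpha$. Then*
$$\alpha\ge\tfrac14\,k^{1/(800\beta^2)}.$$

*Proof.* See Appendix B. ∎

The proof shows that a small PoA forces prices to drop at many different group sizes. It then uses these drops to build, against the given protocol, an instance that unravels like the example in Section 1.2.

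A polynomial bound is the correct order for this class of protocols.

**Proposition 5.3.** *For $k\ge2$ and every integer $\beta\ge3$, there is a deterministic oblivious overcharging protocol that always has a TSE, with PoS at most $\beta$ and PoA at most $k^{1/(\beta-2)}(1+\ln k)$.*

*Proof.* Let $B=k^{1/(\beta-2)}$. Give all members of $G$ the rate obtained by rounding $1/v(G)$ up to an integer power of $B$. Lemma 3.2 bounds the PoA.

Fix an optimal matching, and call the unserved part of one of its groups a *remainder*. Repeatedly serve a group of unserved travellers with the lowest rate, breaking ties in favour of remainders. No group $H$ blocks, since the first served group meeting $H$ has a rate no higher than that of $H$. Only the $\beta-1$ rates from $1/k$ to 1 are used.

The served remainders cost at most $\mathrm{OPT}$ in total. When any other group is served at rate $r$, each non-empty remainder $R\subseteq G$ has a higher rate. Thus $r\,s(R)<c(R)\le c(G)$. Applying this the first time it happens at rate $r$, the members of $G$ served in such groups at that rate pay less than $c(G)$ in total. Each rate therefore contributes at most $\mathrm{OPT}$, and the matching costs at most $\beta\,\mathrm{OPT}$. ∎

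### 5.3 Synthesis and analysis

| Protocol | Budget | PoS | PoA |
|---|---|---|---|
| Equal split | Balanced | $\Theta(\log k)$ | $\Theta(\log k)$ |
| Any deterministic, arbitrary names | Any | $\le\beta$ | $\ge\frac14k^{1/(800\beta^2)}$ |
| Proposition 5.3 | Overcharging | $\le\beta$ | $\le k^{1/(\beta-2)}(1+\ln k)$ |
| Ladder-based | Balanced | $\le1+\varepsilon$ † | $\le A(1+\ln k)$ |
| Lottery-based | Balanced | $\le1+\varepsilon$ † | $\le66A$ † |
| Any randomised, as in Theorem 5.1 | Any | Any | $\ge\frac14\log_2n$ |

† With probability at least $1-3/n$ on each fixed instance.

The separation is clearest at $n=2k^2$ with $\varepsilon$ fixed. A PoS of $1+\varepsilon$ forces every deterministic protocol to have PoA $k^{\Omega(1)}$. The lottery-based protocol attains that PoS with PoA $O(\log k\,(\log\log k)^2)$.

## 6 Synthesis, conclusions and future research

Fares computed ride by ride can, with high probability, make a near-optimal matching a strong equilibrium while keeping every strong equilibrium within a nearly logarithmic factor of the optimum. They need no subsidies, and no information about the other rides beyond the bounds $n$ and $k$. For arbitrary names, they do need randomisation.

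The results have limits. Every budget-balanced protocol has PoA at most $k$ (Chau and Elbassioni, 2018), so our upper bounds are informative only for very large groups. Travellers with identical trips can pay different prices. The stability of $M$ relies on the standard convention that an indifferent traveller does not join a deviation, and we do not claim that $M$ is a RSIE.

Three questions remain. Can the dependence on $n$ in Theorem 4.6 be replaced by a dependence on $k$? Is the factor $(\log\log n)^2$ needed? Finally, the best deterministic exponent lies between the orders $1/\beta^2$ and $1/\beta$, and we have not determined it.

## Appendix

### A. Proof of Lemma 4.5

Fix $G$ and $z$, and write $z(R)=\sum_{i\in R}z_i$. Each $z_i$ is at most $\eta\,c(G)$. Sort the members with $z_i>0$ by decreasing $z_i$. Cut the list into $b$ consecutive batches of 32, followed by fewer than 32 leftover members.

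There are $32^b$ sets $R$ containing exactly one member of each batch. The member chosen from a batch has at least $1/32$ of the total of the next batch, or of the leftovers in the case of the last batch. The first batch totals at most $32\eta\,c(G)\le c(G)$. Hence
$$z(R)\ge\frac{z(G)-c(G)}{32}\ge2c(G)\ge2c(R).$$
In particular, $b\ge2/\eta\ge384\ln n$.

Fix such a set $R$. Its members with $z_i<c(R)/b$ total less than $c(R)$. Among its other members, choose an inclusion-minimal set $R'$ with $z(R')\ge c(R)$. Since each $z_i\le s_i\le c(R)$, we have $z(R')\le2c(R)$. Define
$$t_i=\lceil bz_i/c(R)\rceil\ \text{ for }i\in R',\qquad t_i=0\ \text{ for }i\in R\setminus R'.$$
Then $\sum_{i\in R}t_i\le3b$. For $i\in R'$ we also have $z_i\le t_i\,c(R)/b<2z_i$.

Suppose $R$ is drawn and $N_i(R)=t_i$ for all $i\in R$. Positive rungs are powers of two, so each $i\in R'$ offers exactly $z_i$. The other members offer zero. The offers cover $c(R)$, and thus $c_i(R)\le z_i$ for all $i\in R$. This event has probability at least $n^{-2}2^{-4b}$.

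The events for different sets $R$ are independent. The probability that none occurs is at most
$$\exp\big(-32^b\,2^{-4b}/n^2\big)=\exp(-2^b/n^2)\le\exp(-2^{b/2}).$$

It remains to count the pairs $(G,z)$. For a given $b$, the vector $z$ has at most $64b$ positive entries, and these determine $G$. Each entry is specified by a traveller and one of her at most $\log_Ak+3\le n$ rungs in $(0,1)$. There are therefore at most $n^{128b}\le e^{b^2/3}$ pairs. The total failure probability is at most
$$\sum_{b\ge384\ln n}\exp\big(b^2/3-2^{b/2}\big)\le\sum_{b\ge384\ln n}e^{-b}\le\frac1n.\qquad∎$$

### B. Proof of Theorem 5.2

All instances below are unit instances. Note that $\alpha,\beta\ge1$.

#### Step 1: from names to ranks

A traveller has *position* $(p,j)$ in a group if the group has $p$ members and hers is the $j$-th smallest name. For groups $H$ and $G$ containing $i$, say that $H$ is *inside* $G$ at $i$ if $G\setminus\{i\}$ does not meet the interval $[\min H,\max H]$.

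**Lemma B.1.** *There are an infinite set $Y\subseteq\mathbb N$ and an integer rank $\pi(p,j)$ for each position with $p\le k$, such that the following hold for groups $H,G\subset Y$ containing $i$.*

*(a) If the position of $i$ has a lower rank in $H$ than in $G$, then $c_i(H)<c_i(G)$.*

*(b) Each rank has a sign $d\in\{-1,0,1\}$ such that $c_i(H)-c_i(G)$ has sign $d$ whenever both positions have that rank and $H$ is inside $G$ at $i$.*

*Proof.* Given positions $a$ and $b$, a set of names of the appropriate size can be written in exactly one way as $H\cup G$, with $H$ inside $G$ at a traveller who has position $a$ in $H$ and $b$ in $G$. Label each set of $2k-1$ names with the signs of $c_i(H)-c_i(G)$ for all pairs $(a,b)$, using its smallest names for each pair.

Ramsey's theorem states that, when the subsets of $\mathbb N$ of a fixed size receive finitely many labels, some infinite set $X$ has all its subsets of that size labelled equally. Within $X$, the sign is thus a function $D(a,b)$ of the inner position $a$ and the outer position $b$.

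Write $a\prec b$ if $D(a,b)=-1$ and $D(b,a)=1$. Any three positions can be realised in $X$ by three nested groups around one traveller. We list such triples from the innermost group to the outermost.

- The triples $(a,b,e)$ and $(e,b,a)$ show that $\prec$ is transitive.
- If $D(a,b)=0$, the triple $(a,a,b)$ gives $D(a,a)=0$, and then $(a,b,a)$ gives $D(b,a)=0$. So $a$ and $b$ are incomparable exactly when $D(a,b)=D(b,a)$.
- In that case, $(a,b,a)$ and $(b,a,b)$ show that this common sign also equals $D(a,a)$ and $D(b,b)$.
- If $b$ is incomparable with both $a$ and $e$, all the signs between $b$ and these positions equal $D(b,b)$. The triples $(a,b,e)$ and $(e,b,a)$ then show that $a$ and $e$ are incomparable.

Incomparability is therefore an equivalence relation, and $\prec$ orders its classes totally. Number the classes in this order to obtain $\pi$. This proves (b) on $X$.

Let $Y$ consist of the $k$-th, $2k$-th, $3k$-th, … elements of $X$. Suppose $i$ has positions $a\prec b$ in $H,G\subset Y$ respectively. The unused names in $X$ let us build a group $H'$ in which $i$ has position $a$, either inside both $H$ and $G$ or with both inside it. Choose the first option if $D(a,a)\ge0$, and the second otherwise. In both cases $c_i(H)\le c_i(H')<c_i(G)$, proving (a). ∎

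From now on all names belong to $Y$. The *rank of a traveller* in a matching is the rank of her position in her group.

#### Step 2: a small PoA forces many price drops

Define
$$\mu(p)=\min_{p'\le p}\ \max_{j\le p'}\ \pi(p',j).$$
Call $m$ a *threshold* if $m=1$ or $\mu(m)<\mu(m-1)$. Each threshold $m$ has two properties.

- **(T1)** Every member of a group of size $m$ has rank at most $\mu(m)$.
- **(T2)** Every non-empty group of size less than $m$ has a member of rank greater than $\mu(m)$.

**Lemma B.2.** *For every integer $x\ge1$ with $2\alpha x\le k$, there is a threshold in $(x,2\alpha x]$.*

*Proof.* Suppose there is none. Let $m$ be the largest threshold not exceeding $x$, and let $L=\lfloor\alpha x\rfloor+1$. Then $L\le2\alpha x$, so $\mu(L)=\mu(m)$.

Arrange $mL\le k^2$ travellers in $m$ rows and $L$ columns. The feasible groups are the subsets of a row or of a column. If the sign of rank $\mu(m)$ in Lemma B.1(b) is non-negative, assign increasing names row by row. Otherwise assign them column by column.

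Match the travellers by columns. By (T1), everybody has rank at most $\mu(m)$. By (T2), no proper subset of a column blocks.

A non-empty subset $H$ of a row has a member $i$ whose rank in $H$ is at least $\mu(L)=\mu(m)$. If this exceeds her current rank, she loses by moving. Otherwise both ranks equal $\mu(m)$. With row-by-row names, $H$ is inside her column at $i$. With column-by-column names, her column is inside $H$. In either case Lemma B.1(b) shows that she does not gain.

The columns thus form a TSE of cost $L>\alpha m$, while the rows cost $m$. This contradicts the bound on the PoA. ∎

Suppose, for a contradiction, that $\alpha<\frac14k^{1/(800\beta^2)}$. Put $T=\lfloor400\beta^2\rfloor$. Then $(4\alpha)^T\le\sqrt k$, which implies $k\ge16^{400}$ and $\beta\le T\le\ln k$.

Apply Lemma B.2 first with $x=\lceil k^{1/4}\rceil$, and then repeatedly with $x=2m_t$. This gives thresholds $m_t\le(4\alpha)^tk^{1/4}$ satisfying
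$$k^{1/4}<m_1<\dots<m_T\le k^{3/4},\qquad m_{t+1}>2m_t.$$
Let $\ell(p,j)$ be the number of indices $t$ with $\pi(p,j)\le\mu(m_t)$. The values $\mu(m_t)$ decrease with $t$, so
$$\pi(p,j)\le\mu(m_t)\iff t\le\ell(p,j).\tag{4}$$

#### Step 3: a small PoS limits how attractive a group can be

Put $\sigma=1/(3\beta)$.

**Lemma B.3.** *If $p\le k$ and $\ell(p,j)\ge1$ for all $j\le p$, then $\sum_{j=1}^p1/m_{\ell(p,j)}\ge\sigma$.*

*Proof.* Write $a_j=m_{\ell(p,j)}$, so $2\le a_j\le k$. Take classes $C_1,\dots,C_p$ of $k$ travellers each, with all names in $C_j$ smaller than those in $C_{j+1}$. A group is feasible if it has at most one member of each class, or if it lies in some $C_j$ and has fewer than $a_j$ members. Serving the classes separately gives
$$\mathrm{OPT}\le\sum_j\Big\lceil\frac k{a_j-1}\Big\rceil\le3k\sum_j\frac1{a_j}.$$

Consider any TSE. If every class $C_j$ had a traveller of rank greater than $\pi(p,j)$, these $p$ travellers would block. So in some class $C_j$, all ranks are at most $\pi(p,j)\le\mu(a_j)$. By (T2), no group of the matching lies within $C_j$. Its $k$ members therefore ride in $k$ different groups.

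Every TSE costs at least $k$, so $k\le\beta\,\mathrm{OPT}$. The claim follows. ∎

#### Step 4: an ordering that defeats every group size

Consider words with letters in $\{1,\dots,T\}$. The letter $t$ has *weight* $1/m_t$, and the weight of a word is the sum of its letters' weights. A non-empty subsequence $(t_1,\dots,t_p)$ *fits* if $t_j\le\ell(p,j)$ for all $j$.

**Lemma B.4.** *Some word of length at most $k$ and weight at least $\sigma T/56$ has no subsequence that fits.*

*Proof.* A *block* of letter $t$ consists of $\lfloor m_t/m_1\rfloor$ copies of $t$. Its weight is between $1/(2m_1)$ and $1/m_1$. Concatenate
$$Q=\lfloor\sigma m_1T/14\rfloor\ge\sigma m_1T/28$$
blocks whose letters are independent and uniform. The word has weight at least $\sigma T/56$, and length at most $Qm_T/m_1\le Tk^{3/4}\le k$.

Fix $p\le k$. We may assume that every $\ell(p,j)\ge1$, since otherwise no subsequence of length $p$ fits. Scan the word from left to right. Match the current letter $t$ to the first unmatched index $j$ whenever $t\le\ell(p,j)$. By induction, this scan matches each index no later than any fitting subsequence does. If such a subsequence exists, the scan therefore matches all $p$ indices.

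Award a *gain* of $m_1/m_{\ell(p,j)}$ for matching index $j$. Each block gains at most 1. By Lemma B.3, matching all indices requires a total gain of at least $\sigma m_1$.

We claim that, from any state of the scan, the gains of the $T$ possible next blocks add up to at most 4. Let $\ell_1,\ell_2,\dots$ be the values of $\ell$ at the unmatched indices, in order. A block of letter $t$ matches the $j$-th of these exactly when
$$j\le m_t/m_1\quad\text{and}\quad t\le\min\{\ell_1,\dots,\ell_j\}.$$
If no block matches anything, the claim is trivial. Otherwise let $J$ be the largest $j$ matched by any block, and put $w_j=m_{\ell_j}/m_1$. The conditions for the block that matches $J$ give $w_j\ge J$ for every $j\le J$.

A letter $t$ whose block matches $j$ satisfies $j\le m_t/m_1\le w_j$. Since the thresholds at least double, there are at most $1+\log_2(w_j/j)\le2\sqrt{w_j/j}$ such letters. The sum of the gains is therefore at most
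$$\sum_{j=1}^J\frac1{w_j}\cdot2\sqrt{\frac{w_j}j}\le\frac2{\sqrt J}\sum_{j=1}^J\frac1{\sqrt j}\le4,$$
as claimed.

Conditionally on the earlier blocks, the next gain $\gamma\in[0,1]$ has mean at most $4/T$. Its conditional exponential moment satisfies $\mathbb E[e^\gamma]\le1+4(e-1)/T\le e^{7/T}$. The total gain $Z$ thus has $\mathbb E[e^Z]\le e^{7Q/T}\le e^{\sigma m_1/2}$. By Markov's inequality,
$$\Pr[Z\ge\sigma m_1]\le e^{-\sigma m_1/2}\le\exp\Big(-\frac{k^{1/4}}{6\ln k}\Big)<\frac1k.$$
A union bound over $p\le k$ completes the proof. ∎

#### Step 5: an instance with no good equilibrium

Take $2k$ rows of travellers. In each row, the travellers in order of name carry the letters of the word from Lemma B.4. There are at most $2k^2$ travellers. A group is feasible if it lies within one row, or if it consists of at most $m_t$ travellers with the same letter $t$. Serving the rows gives $\mathrm{OPT}\le2k$.

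Consider any TSE. Call a traveller with letter $t$ *exceptional* if her rank exceeds $\mu(m_t)$. Fewer than $m_t$ travellers with letter $t$ are exceptional, since otherwise $m_t$ of them would block by (T1). There are thus fewer than $2m_T\le k$ exceptional travellers, and at least $k$ rows contain none.

No group of the matching lies within one of these rows, because by (4) its letters would form a subsequence that fits. Every traveller with letter $t$ in these rows therefore rides in a group of at most $m_t$ members. Dividing each group's cost equally for accounting purposes assigns her at least $1/m_t$. The TSE costs at least $k\sigma T/56$.

This holds for every TSE, so
$$\beta\ge\frac{\sigma T}{112}=\frac T{336\beta}.$$
Hence $T\le336\beta^2$, which contradicts $T=\lfloor400\beta^2\rfloor$. ∎
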